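# Superlinear Convergence of BFGS and Reduced Hessian Methods under a Curvature Condition on the Steps

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider reduced Hessian successive quadratic programming with BFGS updating and a backtracking line search on the $\ell_1$ merit function. The initial matrix is any positive definite matrix, and the problem is twice continuously differentiable and possibly nonconvex. Suppose that the iterates are bounded, that the constraint gradients at the iterates are uniformly independent, and that the null space basis varies in a Lipschitz manner. We show that if the observed curvatures $y_k^Ts_k/s_k^Ts_k$ stay above a positive constant, then the whole sequence converges R-linearly to a Karush-Kuhn-Tucker point. With a second order correction the rate is R-superlinear, and it is two-step Q-superlinear if the second derivatives are also Lipschitz continuous. No second order condition is imposed on the problem, so the reduced Hessian at the limit may be singular or indefinite. For the unconstrained BFGS method, on a function with a locally Lipschitz Hessian and a bounded level set, the same curvature condition gives one-step Q-superlinear convergence and bounded matrices. The proofs rest on a monotonicity property of the BFGS update on indefinite quadratics.

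**Key words.** constrained optimization, reduced Hessian methods, BFGS method, nonconvex optimization, superlinear convergence

**AMS subject classification.** 65K05, 90C53, 90C55

## 1. Introduction.

This paper concerns quasi-Newton methods for the problem

$$\min_{x\in\mathbf R^n} f(x)\quad\text{subject to}\quad c(x)=0, \tag{1.1}$$

where $f:\mathbf R^n\to\mathbf R$ and $c:\mathbf R^n\to\mathbf R^t$ are twice continuously differentiable and $0\le t<n$. A reduced Hessian method takes its search direction from the subproblem

$$\min_d\; g_k^Td+\tfrac12 d^TZ_kB_kZ_k^Td\quad\text{subject to}\quad c_k+A_k^Td=0. \tag{1.2}$$

Here $g=\nabla f$, the columns of $A$ are the constraint gradients, and $Z_k$ is an orthonormal basis for the null space of $A_k^T$. The positive definite matrix $B_k$ is updated by the BFGS formula, using the tangential part $s_k$ of the step and the corresponding change $y_k$ in the reduced gradient of the Lagrangian. When $t=0$ this is the ordinary BFGS method.

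The quotient $y_k^Ts_k/s_k^Ts_k$ is the average curvature met along the step, and the algorithm obtains it for free. We ask how much of the convergence theory follows from the condition

$$y_k^Ts_k\ge m\|s_k\|^2,\qquad m>0, \tag{1.3}$$

when nothing is known about the curvature in any other direction.

The classical theory assumes much more. Powell (1976) proves that the BFGS method converges on convex functions, and superlinearly if the Hessian at the solution is positive definite. The explicit rates of Rodomanov and Nesterov (2021), Jin, Jiang and Mokhtari (2024), and Kumada, Marumo and Takeda (2026) are for strongly convex functions. Without convexity the method can fail; see Dai (2002), Mascarenhas (2014) and Diao (2026). Li and Fukushima (2001) restore global convergence by modifying $y_k$, but their superlinear result again requires a positive definite Hessian at the limit.

For constrained problems, Coleman and Conn (1984) and Nocedal and Overton (1985) establish two-step Q-superlinear convergence from good initial approximations. The work closest to ours is that of Byrd and Nocedal (1988), who allow an arbitrary positive definite initial matrix. From (1.3) and regularity assumptions they obtain

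$$\liminf_{k\to\infty}\,(\|Z_k^Tg_k\|+\|c_k\|)=0. \tag{1.4}$$

To obtain convergence of the iterates and a rate, they assume further that an iterate comes close to a point satisfying the second order sufficiency conditions. They also make an assumption on the line search which, as they point out, practical procedures cannot guarantee. The later analyses of Biegler, Nocedal and Schmid (1995) and Xie and Byrd (1999) also base their rates on second order sufficiency.

We show that neither of these further assumptions is needed. Under the regularity conditions of §2, which include uniform continuity of the second derivatives and a Lipschitz condition on the bases $Z_k$, we prove the following.

1. If (1.3) holds for all large $k$, the whole sequence converges R-linearly to a Karush-Kuhn-Tucker point. With a second order correction, or if $t=0$, it converges R-superlinearly (Corollary 4.3).
2. These rates have a finite form, uniform over all problems with the same regularity constants. The error bound holds up to the first step that violates (1.3) (Theorem 4.2).
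3. With the correction and Lipschitz continuous second derivatives, the convergence in item 1 is two-step Q-superlinear (Theorem 5.4). If the constraints are affine or absent, it is one-step Q-superlinear, and $B_k$ and $B_k^{-1}$ are bounded (Theorem 5.5).

Thus, in this setting, the unconstrained BFGS method either converges superlinearly or itself produces steps of arbitrarily small or negative curvature. In particular, with a strong Wolfe line search, the common hypothesis that the BFGS matrices are uniformly positive definite already implies superlinear convergence (Corollary 5.6).

For other descent methods (1.3) does not even imply a linear rate. Apply steepest descent with exact line searches to $f(u,v)=u^2+v^4$, starting near the origin at a point where the two partial derivatives are equal and nonzero. Successive gradients are orthogonal, so every step is parallel to $(1,1)$ or $(1,-1)$, and (1.3) holds with $m=1$. But $\|s_k\|\le\|g_k\|=4\sqrt2\,|v_k|^3$, so the convergence is sublinear.

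An alternative between fast convergence and detection of nonconvexity is known for accelerated gradient descent (Carmon, Duchi, Hinder and Sidford (2017)) and for conjugate gradients (Royer, O'Neill and Wright (2020)). Those algorithms monitor their progress and may search earlier iterates for a certificate. Here the certificate is one of the method's own steps.

Section 2 defines the algorithm. In Section 3 we show that on a quadratic function the BFGS iteration cannot maintain (1.3) and sufficient decrease forever, unless the function is strictly convex on the span of the steps. In Section 4 we transfer this fact to nonlinear problems by rescaling stretches of slow progress. Section 5 treats Q-superlinear convergence.

**Notation.** The Lagrangian is $L(x,\lambda)=f(x)+\lambda^Tc(x)$. The symbol $\|\cdot\|$ is the Euclidean norm or its induced matrix norm, and $X\succeq Y$ means that $X-Y$ is positive semidefinite. We write

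$$\mathrm{BFGS}(B,s,y)=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{y^Ts}.$$

The reduced gradient, the least squares multiplier and the optimality error are

$$r_k=Z_k^Tg_k,\qquad \lambda_k=-(A_k^TA_k)^{-1}A_k^Tg_k,\qquad \chi_k=\|r_k\|+\|c_k\|.$$

Note that $\nabla_xL(x_k,\lambda_k)=Z_kr_k$. We take $m\le1$ in (1.3), which loses no generality.

## 2. The Reduced Hessian Algorithm

We use the algorithm analyzed by Byrd and Nocedal (1988), with the merit function $\phi_\mu(x)=f(x)+\mu\|c(x)\|_1$. The vector $y_k$ is that of Coleman and Conn (1984). The optional correction is of the type proposed by Mayne and Polak (1982), among others.

**Algorithm 2.1**

Fix $\eta\in(0,\frac12)$, $0<\tau\le\tau'<1$ and $\rho>0$.

(1) Choose $x_1$, a symmetric positive definite $B_1$ and $\mu_0\ge0$. Set $k=1$.

(2) Stop if $\chi_k=0$. Otherwise compute the solution $d_k=h_k+v_k$ of (1.2) from
$$p_k=-B_k^{-1}r_k,\qquad h_k=Z_kp_k,\qquad v_k=-A_k(A_k^TA_k)^{-1}c_k.$$

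(3) Set $\mu_k=\mu_{k-1}$ if $\mu_{k-1}\ge\|\lambda_k\|_\infty+\rho$, and $\mu_k=\|\lambda_k\|_\infty+2\rho$ otherwise. Let $\Delta_k=\mu_k\|c_k\|_1-g_k^Td_k$.

(4) Try $\alpha_k=1$ and $x_{k+1}=x_k+d_k$. Go to (7) if
$$\phi_{\mu_k}(x_{k+1})\le\phi_{\mu_k}(x_k)-\eta\alpha_k\Delta_k. \tag{2.1}$$

(5) (Corrected version only.) Try $\alpha_k=1$ and $x_{k+1}=x_k+d_k+w$, where $w=-A_k(A_k^TA_k)^{-1}c(x_k+d_k)$. Go to (7) if (2.1) holds.

(6) Replace $\alpha_k$ by a number in $[\tau\alpha_k,\tau'\alpha_k]$ until $x_{k+1}=x_k+\alpha_kd_k$ satisfies (2.1).

(7) Let
$$s_k=\alpha_kp_k,\qquad y_k=Z_k^T[\nabla_xL(x_k+\alpha_kh_k,\lambda_k)-\nabla_xL(x_k,\lambda_k)].$$
Set $B_{k+1}=\mathrm{BFGS}(B_k,s_k,y_k)$ if $y_k^Ts_k>0$, and $B_{k+1}=B_k$ otherwise. Increase $k$ by one and go to (2).

When $t=0$ we take $Z_k=I$. In that case we also admit a *Wolfe version*, in which $x_{k+1}=x_k+\alpha_kd_k$ and $\alpha_k>0$ satisfies (2.1) and

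$$|g_{k+1}^Td_k|\le\eta'|g_k^Td_k| \tag{2.2}$$

for a fixed $\eta'\in(\eta,1)$. The value $\alpha_k=1$ is taken whenever it satisfies both conditions.

**Assumptions 2.1** There are positive constants $\gamma_0,\gamma_1,\gamma_2$ and a closed convex set $D$ such that the following hold for all $k$.

(1) $D$ contains $x_k+\alpha_kh_k$, $x_k+\alpha_kd_k$, and the ball of radius $\gamma_1$ about $x_k$. On $D$, the functions $f$ and $c$ and their first and second derivatives are bounded, and the second derivatives are uniformly continuous.

(2) $A_k$ has full column rank and $\|A_k(A_k^TA_k)^{-1}\|\le\gamma_0$.

(3) $\|Z_{k+1}-Z_k\|\le\gamma_2\|x_{k+1}-x_k\|$.

Given (2), condition (1) holds whenever the iterates are bounded, because $\|\alpha_kh_k\|\le\|x_{k+1}-x_k\|$ and $\|\alpha_kv_k\|\le\gamma_0\|c_k\|$. Condition (3) can be enforced by taking for $Z_{k+1}$ the admissible basis nearest to $Z_k$; see also Gill, Murray, Saunders, Stewart and Wright (1985). For $t=0$, all three conditions hold if the initial level set is bounded.

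By the *data* we mean $n$, $t$, $m$, $B_1$, $\mu_0$, the version and parameters of the algorithm, and the constants, bounds and modulus of continuity in Assumptions 2.1. The letter $C$ denotes a positive constant that depends only on the data and may change between occurrences.

The multipliers $\lambda_k$ are bounded, and each change of $\mu_k$ raises it by at least $\rho$. Hence $\mu_k\le C$, and the weight changes at most $C$ times. Since $f$ and $c$ are bounded on $D$, summing (2.1) gives

$$\sum_k\alpha_k\Delta_k\le C. \tag{2.3}$$

We will work with the scalars

$$\delta_k=r_k^TB_k^{-1}r_k,\qquad a_k=\frac{y_k^Ts_k}{s_k^TB_ks_k},\qquad \kappa_k=\frac{\|B_ks_k\|^2}{s_k^TB_ks_k}=\frac{\|r_k\|^2}{\delta_k},$$

with $a_k=\kappa_k=1$ if $r_k=0$. Since $g_k^Tv_k=\lambda_k^Tc_k$,

$$\Delta_k=\delta_k+\mu_k\|c_k\|_1-\lambda_k^Tc_k\ \ge\ \delta_k+\rho\|c_k\|. \tag{2.4}$$

Let $w_k$ be the correction if one is accepted at iteration $k$, and zero otherwise. As $c_k+A_k^Td_k=0$, we have

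$$x_{k+1}-x_k=Z_ks_k+\alpha_kv_k+w_k,\qquad \|w_k\|\le C\min\{\|d_k\|,\|d_k\|^2\}. \tag{2.5}$$

Let $\bar W_k$ and $\tilde W_k$ be the averages of $\nabla^2_{xx}L(\cdot,\lambda_k)$ over the segments from $x_k$ to $x_k+\alpha_kh_k$ and from $x_k$ to $x_{k+1}$. Using $Z_{k+1}^TA_{k+1}=0$ we obtain

$$y_k=Z_k^T\bar W_kZ_ks_k,\qquad r_{k+1}=Z_{k+1}^T[Z_kr_k+\tilde W_k(x_{k+1}-x_k)]. \tag{2.6}$$

Finally, the definition of $\lambda_k$ gives

$$\|\lambda_k-\lambda\|\le\gamma_0\|\nabla_xL(x_k,\lambda)\|\qquad\text{for every }\lambda. \tag{2.7}$$

**Lemma 2.1** *Let Assumptions 2.1 hold, and let (1.3) hold at iteration $k$. Then*

$$m\|p_k\|^2\le a_k\delta_k,\qquad \|p_k\|\le a_k\|r_k\|/m,\qquad a_k\kappa_k\ge m, \tag{2.8}$$

$$\frac1{C\max\{1,a_k\}}\le\alpha_k\le\max\{1,2/a_k\}, \tag{2.9}$$

$$\|c_{k+1}\|\le C\|d_k\|^2,\qquad\text{and}\qquad \|c_k\|\le C\|d_k\|^2\ \text{ if }\alpha_k<1. \tag{2.10}$$

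*Moreover, for a constant $C_1$ depending only on the data,*

$$\|d_k\|+\|x_{k+1}-x_k\|+\chi_{k+1}\le C_1\max\{1,a_k\}\chi_k. \tag{2.11}$$

**Proof:** The first inequality in (2.8) restates (1.3). The other two follow from it and $\delta_k\le\|r_k\|\|p_k\|$. With (2.4) and the boundedness of $c_k$ it also gives

$$\|d_k\|^2=\|p_k\|^2+\|v_k\|^2\le C\max\{1,a_k\}\Delta_k. \tag{2.12}$$

In the Wolfe version, (2.2) reads $|1-\alpha_ka_k|\le\eta'$, which implies (2.9), and (2.10) is trivial.

In the other versions, suppose that $\alpha_k<1$. Then a point $x_k+\tilde\alpha d_k$ with $\tilde\alpha\le\min\{1,\alpha_k/\tau\}$ was rejected. If $\|\tilde\alpha d_k\|\le\gamma_1$, Taylor's theorem gives

$$-\eta\tilde\alpha\Delta_k<\phi_{\mu_k}(x_k+\tilde\alpha d_k)-\phi_{\mu_k}(x_k)\le-\tilde\alpha\Delta_k+C\tilde\alpha^2\|d_k\|^2 .$$

Otherwise $\alpha_k\|d_k\|\ge\tau\gamma_1$, while $\Delta_k\le C\|d_k\|$ because $c_k=-A_k^Td_k$. In both cases $\Delta_k\le C\alpha_k\|d_k\|^2$. By (2.12) this proves (2.9), and by (2.4) it proves the second part of (2.10). The first part then follows from

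$$\|c_{k+1}\|\le(1-\alpha_k)\|c_k\|+C\|d_k\|^2+C\|w_k\|.$$

The bounds on $d_k$ and $x_{k+1}-x_k$ in (2.11) follow from (2.5), (2.8) and (2.9). The bound on $\chi_{k+1}$ follows because $\chi_{k+1}\le\chi_k+C\|x_{k+1}-x_k\|$ by (2.6). □

The line search behaves well when $B_k$ has nearly the right curvature along the step.

**Lemma 2.2** *Let Assumptions 2.1 hold. There are $\epsilon_0>0$ and $\bar\alpha\in(0,1]$, depending only on the data, such that $\bar\alpha\le\alpha_k\le1$ whenever (1.3) holds at iteration $k$, $\chi_k\le\epsilon_0$ and $|a_k-1|\le\epsilon_0$. For the corrected version, and whenever $t=0$, we can take $\bar\alpha=1$.*

**Proof:** For backtracking without correction the first statement follows from (2.9). It remains to prove the last statement. Let $|a_k-1|\le\frac12$, and let $o(\cdot)$ refer to $\chi_k\to0$; these estimates are uniform for given data. By Lemma 2.1 and (2.12), $\alpha_k\le4$, $\|d_k\|\le C\chi_k$ and $\|d_k\|^2\le C\Delta_k$.

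The vector $w$ of step (5), which is zero if $t=0$, satisfies $\|w\|\le C\|d_k\|^2$ and $\|c(x_k+d_k+w)\|\le C\|d_k\|^3$. The gradient $Z_kr_k$ of the Lagrangian is orthogonal to $v_k$ and $w$. By (2.6),

$$h_k^T\nabla^2_{xx}L(x_k,\lambda_k)h_k=a_k\delta_k+o(\|d_k\|^2).$$

Since $\|v_k\|\|d_k\|=o(\Delta_k)$, Taylor's theorem and (2.4) give

$$\begin{aligned}\phi_{\mu_k}(x_k+d_k+w)&\le L(x_k,\lambda_k)-\delta_k+\tfrac12a_k\delta_k+o(\Delta_k)\\&\le\phi_{\mu_k}(x_k)-(1-\tfrac12a_k)\Delta_k+o(\Delta_k).\end{aligned}$$

As $\eta<\frac12$, this implies (2.1) with $\alpha_k=1$ if $\epsilon_0$ is small. For $t=0$ we also have $g(x_k+d_k)^Td_k=(a_k-1)\delta_k+o(\delta_k)$, which implies (2.2). □

The next estimate is the trace and determinant argument of Powell (1976) and Byrd and Nocedal (1989).

**Lemma 2.3** *Let Assumptions 2.1 hold, and let (1.3) hold at iterations $1,\dots,k$. Then $\det B_{k+1}=a_k\det B_k$, and for a constant $C_2$ depending only on the data,*

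$$\|B_{k+1}\|+\sum_{j=1}^k(\kappa_j+|\ln a_j|)\le C_2k,\qquad \|B_{k+1}^{-1}\|\le C^k. \tag{2.13}$$

**Proof:** The determinant formula is standard. An update changes the trace by $\|y_j\|^2/y_j^Ts_j-\kappa_j$, and the first term is bounded by (1.3) and (2.6). Hence $\operatorname{tr}B_{k+1}+\sum_{j\le k}\kappa_j\le Ck$. This bounds $\det B_{k+1}$ by a polynomial in $k$, so $\sum_{j\le k}\ln a_j\le Ck$. By (2.8), $-\ln a_j\le\kappa_j/m$, and the first inequality follows. It implies $\det B_{k+1}\ge C^{-k}$, which together with the bound on $\|B_{k+1}\|$ gives the second. □

## 3. Behavior on Nonconvex Quadratic Functions

In this section $G$ is an arbitrary symmetric matrix. Let $B$ be positive definite and $r\ne0$, and put

$$p=-B^{-1}r,\qquad \delta=p^TBp,\qquad a=p^TGp/\delta.$$

If $a>0$, the *quadratic step* from $(r,B)$ with steplength $\alpha\in\mathbf R$ produces

$$r_+=r+\alpha Gp,\qquad B_+=\mathrm{BFGS}(B,p,Gp). \tag{3.1}$$

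### 3.1 A Monotonicity Property

Choose a $B$-orthonormal basis $\{u_i\}$ with $Gu_i=\xi_iBu_i$, and let $\pi_i=(u_i^Tr)^2$. Then $\delta=\sum\pi_i$ and $a\delta=\sum\xi_i\pi_i$. With $\omega(\xi)=\xi-1-\ln\xi$, define

$$V=\frac1\delta\sum_i(\xi_i-a)^2\pi_i,\qquad \Psi(B)=\sum_{\xi_i>0}\omega(\xi_i),\qquad \Pi(B)=\sum_{\xi_i>0}u_iu_i^TB,$$

$$N(B)=\sum_{\xi_i<0}\frac1{|\xi_i|},\qquad U(r,B)=\sum_{\xi_i<0}\frac{\pi_i}{|\xi_i|}.$$

Thus $\Pi(B)$ projects onto the span of the eigenvectors with positive eigenvalues, and $U$ measures the part of the gradient associated with negative curvature. The function $\Psi$ is a variant of the measure of Byrd and Nocedal (1989).

For positive definite $G$, the interlacing used in part (b) below goes back to Fletcher (1970). The key to our analysis is part (d): $U$ never decreases, and yet $U/\delta$ is bounded by the decrease of the nonnegative quantity $N$.

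**Lemma 3.1** *For every quadratic step the following hold, where $\delta_+=r_+^TB_+^{-1}r_+$.*

*(a) $\delta_+/\delta=V/a^2+(1-\alpha a)^2/a$.*

*(b) $\Psi(B_+)\le\Psi(B)$, and no eigenvalue of $B_+^{-1}G$ exceeds $\max\{1,\max_i\xi_i\}$.*

*(c) If $\Pi(B)p=p$, then $\Pi(B_+)=\Pi(B)$ and $\Psi(B)-\Psi(B_+)=\omega(a)+V/a$.*

*(d) $U(r,B)\le\delta\,[N(B)-N(B_+)]\le U(r_+,B_+)$.*

**Proof:** The statements are unaffected by scaling $r$ and by linear changes of variables. We may therefore assume that

$$B=I,\qquad r=(1,0,\dots,0)^T,\qquad G=\begin{pmatrix}a&b^T\\ b&F\end{pmatrix}.$$

Then $\delta=1$ and $V=\|b\|^2$. Let $G'=F-bb^T/a$ and $r'=-b/a$. We have

$$G=\operatorname{diag}(0,G')+\frac{Grr^TG}{a},\qquad B_+=\operatorname{diag}(0,I)+\frac{Grr^TG}{a}. \tag{3.2}$$

Replace the first coordinate of a point $z$ by $r^TGz/\sqrt a$ and keep the others. In the new variables $B_+$ becomes $I$, $G$ becomes $\operatorname{diag}(1,G')$, and $r_+$ becomes $\big((1-\alpha a)/\sqrt a,\ r'\big)$. This proves (a). It also shows that the eigenvalues of $B_+^{-1}G$ are $1$ and those of $G'$.

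Let $\xi_1\ge\dots\ge\xi_l$ be the positive eigenvalues of $G$. By the law of inertia, $G'$ has $l-1$ positive eigenvalues $\xi_i'$. By (3.2) and interlacing, $\xi_i\ge\xi_i'\ge\xi_{i+1}$. Hence $\omega(\xi_i')\le\omega(\xi_i)$ if $\xi_i'\ge1$, and $\omega(\xi_i')\le\omega(\xi_{i+1})$ otherwise. No $\xi_i$ is used twice in these comparisons, so (b) follows.

Under the hypothesis of (c), $B_+$ maps the positive spectral subspace of $G$ into itself and equals the identity on its orthogonal complement. Hence $\Pi$ is unchanged, and to compute the change in $\Psi$ we may assume that $G$ is positive definite. The formula then follows from $\operatorname{tr}G-\operatorname{tr}G'=a+V/a$ and $\det G=a\det G'$.

For (d), write $M_-\succeq0$ for the negative part of a symmetric matrix $M$. We use the fact that

$$M\succeq-Y\ \text{ and }\ Y\succeq0\quad\text{imply}\quad\operatorname{tr}M_-\le\operatorname{tr}Y, \tag{3.3}$$

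which is seen by taking traces over the negative spectral subspace of $M$.

Suppose first that $G$ is nonsingular, and let $X=(G^{-1})_-$ and $Y=(G'^{-1})_-$. Then

$$N(B)=\operatorname{tr}X,\qquad U(r,B)=X_{11},\qquad N(B_+)=\operatorname{tr}Y,\qquad U(r_+,B_+)=r'^TYr'.$$

With $R=(r'\ \ I)$, block inversion gives

$$G^{-1}=\frac{rr^T}{a}+R^TG'^{-1}R.$$

In particular $G'^{-1}$ is the lower right block of $G^{-1}$. Since $G^{-1}\succeq-X$, (3.3) yields $\operatorname{tr}Y\le\operatorname{tr}X-X_{11}$, which is the left inequality. The same formula shows that $G^{-1}\succeq-R^TYR$. Now (3.3) yields $\operatorname{tr}X\le r'^TYr'+\operatorname{tr}Y$, which is the right inequality.

If $G$ is singular, apply this to $G+\epsilon I$ and let $\epsilon\downarrow0$. For small $\epsilon$, this matrix and its Schur complement have the same number of negative eigenvalues as $G$ and $G'$. All four quantities therefore converge to the values for $G$. □

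### 3.2 Detection of Nonconvexity

Consider consecutive quadratic steps starting from $(r_1,B_1)$. They are the BFGS iteration for

$$Q(z)=r_1^Tz+\tfrac12z^TGz,\qquad\text{with iterates}\quad z_k=\sum_{j<k}\alpha_jp_j .$$

Write $U_k=U(r_k,B_k)$ and $N_k=N(B_k)$. Let $\Lambda$ be the larger of $1$ and the greatest eigenvalue of $B_1^{-1}G$. By Lemma 3.1(b), $\Lambda$ bounds the eigenvalues of every $B_k^{-1}G$ from above.

With exact line searches the method reduces to conjugate gradients (Nazareth (1979)), and so it meets nonpositive curvature after finitely many steps if $U_1>0$. We now show that no accuracy in the line search is needed for this.

**Theorem 3.2** *Let $G$ be nonsingular and $U_1>0$. Suppose that $p_k^TGp_k>0$ and $Q(z_k)\le\bar Q$ for $k=1,\dots,K$. Then, whatever the steplengths,*

$$K\le2\Lambda N_1\left(1+\frac E{U_1}\right),\qquad\text{where } E=\max\{0,\ r_1^TG^{-1}r_1+2\bar Q\}.$$

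**Proof:** At step $k$ let $P_k=\sum_{\xi_i>0}\pi_i/\xi_i$. Since $r_k=r_1+Gz_k$,

$$P_k-U_k=r_k^TG^{-1}r_k=r_1^TG^{-1}r_1+2Q(z_k)\le E.$$

Clearly $\sum_{\xi_i>0}\pi_i\le\Lambda P_k$. By the Cauchy-Schwarz inequality and $\sum\xi_i\pi_i>0$,

$$\Big(\sum_{\xi_i<0}\pi_i\Big)^2\le U_k\sum_{\xi_i<0}|\xi_i|\pi_i\le U_k\sum_{\xi_i>0}\xi_i\pi_i\le\Lambda^2U_kP_k.$$

Lemma 3.1(d) gives $U_k\ge U_1$, and therefore

$$\delta_k\le2\Lambda(U_k+E)\le2\Lambda(1+E/U_1)U_k.$$

Using Lemma 3.1(d) again, $N_k-N_{k+1}\ge U_k/\delta_k\ge[2\Lambda(1+E/U_1)]^{-1}$. Summing over $k$ completes the proof. □

In Section 4 a quadratic iteration will arise as a limit, in which both $G$ and the matrices $B_k$ may be singular. The next theorem allows for this.

**Theorem 3.3** *Let $G$ be symmetric, $B_1\succeq0$, and $m,\eta>0$. Suppose that for all $k\ge1$*

$$B_kp_k=-r_k,\qquad \delta_k\equiv p_k^TB_kp_k>0,\qquad p_k^TGp_k\ge m\|p_k\|^2,$$

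$$r_{k+1}=r_k+\alpha_kGp_k,\qquad B_{k+1}=\mathrm{BFGS}(B_k,p_k,Gp_k),$$

*where $0\le\alpha_k\le\max\{1,2/a_k\}$ and $a_k=p_k^TGp_k/\delta_k$. Suppose also that*

$$\sup_k\Big[Q(z_k)+\eta\sum_{j<k}\alpha_j\delta_j\Big]<\infty. \tag{3.4}$$

*Then*

$$a_k\to1\qquad\text{and}\qquad \delta_{k+1}/\delta_k-(1-\alpha_k)^2\to0. \tag{3.5}$$

*If $B_1$ is positive definite, then $G$ is positive definite on the span of the $p_k$.*

**Proof:** In this proof constants may depend on the given sequences. Restricting $G$ and $B_k$ to the span of the $p_k$, and projecting $r_k$ onto it, preserves the hypotheses. We may thus assume that the $p_k$ span the whole space.

*Step 1: reduction to positive definite $B_1$.* All $B_k$ are positive semidefinite. Let $B_ku=0$, so that $u^Tr_k=0$. Put $\beta=u^TGp_k/p_k^TGp_k$ and $u'=u-\beta p_k$. Then $u'^TGp_k=0$ and $B_{k+1}u'=0$. Therefore

$$0=u'^Tr_{k+1}=u'^Tr_k=\beta\delta_k.$$

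Thus $u^TGp_k=0$ and $B_{k+1}u=0$. By induction, every null vector of $B_1$ is a null vector of all $B_k$ and of $G$, and is orthogonal to all $r_k$.

Now project the $p_k$ onto the orthogonal complement of the null space of $B_1$. This preserves the hypotheses and the numbers $\delta_k$, $a_k$ and $Q(z_k)$. So we may assume that $B_1$, and hence every $B_k$, is positive definite.

*Step 2: nonsingular $G$.* Suppose that $Gu=\xi B_1u$ and $u^Tr_1=0$. Then $u^TB_1p_1=u^TGp_1=0$, so $B_2u=B_1u$ and $u^Tr_2=0$. By induction $B_1u$ is orthogonal to every $p_k$, and so $u=0$. Thus

$$\text{no eigenvector of }B_1^{-1}G\text{ is orthogonal to }r_1. \tag{3.6}$$

If $G$ were nonsingular with a negative eigenvalue, we would have $U_1>0$, contradicting Theorem 3.2. Hence a nonsingular $G$ is positive definite. This step uses only that the $p_k$ span the space, that $p_k^TGp_k>0$, and that $Q(z_k)$ is bounded above.

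*Step 3: a singular $G$ is positive semidefinite.* By (3.6), the null space of a singular $G$ is spanned by one unit vector $u$, and $\gamma=u^Tr_1\ne0$. We have $u^Tr_k=\gamma$ for all $k$. With $\beta_k=u^TB_ku>0$, the update gives

$$B_{k+1}u=B_ku-\gamma r_k/\delta_k,\qquad \beta_{k+1}=\beta_k-\gamma^2/\delta_k. \tag{3.7}$$

On the subspace $u^\perp$ define

$$\tilde B_k=B_k-\frac{B_kuu^TB_k}{\beta_k},\qquad \tilde r_k=\beta_kr_k-\gamma B_ku,\qquad \tilde p_k=\beta_k(I-uu^T)p_k,\qquad \tilde\alpha_k=\alpha_k\frac{\beta_{k+1}}{\beta_k}.$$

The matrix $\tilde B_k$ is positive definite on $u^\perp$. Direct substitution, using (3.7), shows that

$$\tilde B_k\tilde p_k=-\tilde r_k,\qquad \tilde r_{k+1}=\tilde r_k+\tilde\alpha_kG\tilde p_k,\qquad \tilde p_k^T\tilde B_k\tilde p_k=\beta_k\beta_{k+1}\delta_k.$$

Also $\tilde B_{k+1}=\mathrm{BFGS}(\tilde B_k,\tilde p_k,G\tilde p_k)$, because both matrices have the quadratic form

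$$z\mapsto\min_{z'\in z+\operatorname{span}\{u,p_k\}}z'^TB_kz'+\frac{(z^TGp_k)^2}{p_k^TGp_k}.$$

The new quantities therefore form a sequence of quadratic steps on $u^\perp$, where $G$ is nonsingular, and the $\tilde p_k$ span $u^\perp$.

At step $k$ the objective of this new sequence changes by

$$\beta_{k+1}^2\big(-\alpha_k\delta_k+\tfrac12\alpha_k^2p_k^TGp_k\big)=\beta_{k+1}^2[Q(z_{k+1})-Q(z_k)].$$

Since $\beta_k$ decreases and $Q(z_1)=0$, summation by parts bounds the partial sums of these changes above by $\beta_2^2\sup_kQ(z_k)$. By Step 2, $G$ is positive definite on $u^\perp$.

*Step 4: $G$ is not singular.* In the situation of Step 3 we now have

$$Q(z)\ge\gamma u^Tz+\|Gz\|^2/C-C\qquad\text{for all }z.$$

Since $a_j\le\Lambda$, the products $\alpha_ja_j$ are bounded. Hence $\|\alpha_jp_j\|^2\le\alpha_j^2a_j\delta_j/m\le C\alpha_j\delta_j$, and so $|\gamma|\,\|\alpha_jp_j\|\le\eta\alpha_j\delta_j+C$. By (3.4),

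$$\|Gz_k\|^2\le C\Big[Q(z_k)+\eta\sum_{j<k}\alpha_j\delta_j+Ck\Big]\le Ck.$$

Thus $\|r_k\|^2\le Ck$. As in (2.8), $\|p_k\|\le\Lambda\|r_k\|/m$, and so $\delta_k\le Ck$. But (3.7) implies $\sum_k\gamma^2/\delta_k\le\beta_1$, a contradiction.

We conclude that $G$ is positive definite. Lemma 3.1(c) now gives $\sum_k[\omega(a_k)+V_k/a_k]\le\Psi(B_1)$. Hence $a_k\to1$ and $V_k\to0$, and (3.5) follows from Lemma 3.1(a). □

## 4. Global Convergence

We return to Algorithm 2.1. If it converged slowly, there would be long stretches of iterations whose steps are tiny but comparable to one another. After rescaling, these stretches would converge to a quadratic iteration that contradicts Theorem 3.3.

To select the stretches, fix $\theta_0\in(1-\bar\alpha,1)$, with $\bar\alpha$ from Lemma 2.2, and fix $\epsilon>0$. In this section $C$ may also depend on $\theta_0$ and $\epsilon$. For an iteration satisfying (1.3) and $\chi_{j+1}>0$, let

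$$\zeta_j=\epsilon(\kappa_j+|\ln a_j|)+\ln\frac{\theta_0a_j\chi_j}{\chi_{j+1}}. \tag{4.1}$$

By (2.11) and (2.8), the last term is at least $\ln(\theta_0/C_1)+\ln\min\{1,m/\kappa_j\}$. Hence

$$\zeta_j\ge\tfrac12\epsilon(\kappa_j+|\ln a_j|)-C. \tag{4.2}$$

**Lemma 4.1** *There is an integer $\nu$, depending only on $\theta_0$, $\epsilon$ and the data, with the following property. Suppose that Assumptions 2.1 hold, that (1.3) holds at iterations $j,\dots,j+\nu$, that $\mu_j=\mu_{j+\nu}$, and that $\chi_j\le1/\nu$. Then*

$$\zeta_j+\dots+\zeta_{j+i-1}>0\qquad\text{for some }i\in\{1,\dots,\nu\}.$$

**Proof:** Suppose not. Then for each $\nu$ there are a problem with the given data, a run, and an index $j$ that satisfy the hypotheses, and for which all these sums are nonpositive. By (4.1) and (4.2), for $0\le i<\nu$,

$$\kappa_{j+i}+|\ln a_{j+i}|\le C(i+1),\qquad \chi_{j+i}\ge\chi_j\,\theta_0^{\,i}\prod_{l=0}^{i-1}a_{j+l}. \tag{4.3}$$

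Below, $i$ is fixed and $\nu\to\infty$, so that $\chi_j\to0$. By (4.3) and Lemma 2.1:

- $\alpha_{j+i}$, $a_{j+i}$ and $\chi_{j+i}/\chi_j$ are bounded above and away from zero;
- $d_{j+i}$ and $x_{j+i}-x_j$ are $O(\chi_j)$;
- $c_{j+i}$, $v_{j+i}$ and $w_{j+i}$ are $O(\chi_j^2)$ if $i\ge1$.

*The limiting steps.* Passing to a diagonal subsequence, we may assume that for every $i\ge0$

$$r_{j+i}/\chi_j\to\hat r_i,\qquad p_{j+i}/\chi_j\to\hat p_i,\qquad \alpha_{j+i}\to\hat\alpha_i,\qquad a_{j+i}\to\hat a_i,$$

and also that $Z_j\to Z$ and $\nabla^2_{xx}L(x_j,\lambda_j)\to W$. Let $G=Z^TWZ$.

Assumption 2.1(3) gives $Z_{j+i}\to Z$, and (2.7) gives $\lambda_{j+i}-\lambda_j\to0$. By uniform continuity, $\bar W_{j+i}$ and $\tilde W_{j+i}$ tend to $W$. For $i\ge1$, (2.5) shows that $(x_{j+i+1}-x_{j+i})/\chi_j\to\hat\alpha_iZ\hat p_i$. Therefore (2.6) and (1.3) yield

$$\hat r_{i+1}=\hat r_i+\hat\alpha_iG\hat p_i,\qquad \hat p_i^TG\hat p_i\ge m\|\hat p_i\|^2\qquad(i\ge1).$$

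Let $\hat\delta_i=-\hat r_i^T\hat p_i=\lim\delta_{j+i}/\chi_j^2$. For $i\ge1$ we have $\|\hat r_i\|=\lim\chi_{j+i}/\chi_j$, so (4.3) gives

$$\hat\delta_i\ge\frac{\|\hat r_i\|^2}{C(i+1)}\ge\frac{\theta_0^{2i}}{C(i+1)}\prod_{l=0}^{i-1}\hat a_l^{\,2}>0. \tag{4.4}$$

Moreover $\hat a_i=\hat p_i^TG\hat p_i/\hat\delta_i$ and $0<\hat\alpha_i\le\max\{1,2/\hat a_i\}$.

*The limiting decrease condition.* The weight has a constant value $\mu\ge\|\lambda_{j+1}\|_\infty$ over the stretch. By (2.1) and (2.4),

$$L(x_{j+i},\lambda_{j+1})+\eta\sum_{l=1}^{i-1}\alpha_{j+l}\delta_{j+l}\le\phi_\mu(x_{j+1})\le L(x_{j+1},\lambda_{j+1})+C\|c_{j+1}\|.$$

Here $\|c_{j+1}\|\le C\chi_j^2$. Expand $L(\cdot,\lambda_{j+1})$ about $x_{j+1}$, where its gradient is $Z_{j+1}r_{j+1}$, and divide by $\chi_j^2$. With $\hat z_i=\sum_{l=1}^{i-1}\hat\alpha_l\hat p_l$, we obtain in the limit

$$\hat r_1^T\hat z_i+\tfrac12\hat z_i^TG\hat z_i+\eta\sum_{l=1}^{i-1}\hat\alpha_l\hat\delta_l\le C,$$

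where $C$ is independent of $i$. This is (3.4).

*The limiting matrices.* The matrices $B_{j+i}$ need not be bounded, but their differences converge. For $i\ge1$,

$$B_{j+i+1}-B_{j+i}\ \to\ E_i\equiv-\frac{\hat r_i\hat r_i^T}{\hat\delta_i}+\frac{G\hat p_i\hat p_i^TG}{\hat p_i^TG\hat p_i}.$$

Since $B_{j+l}p_{j+l}=-r_{j+l}$, it follows that for every $l\ge1$

$$B_{j+1}p_{j+l}/\chi_j\ \to\ b_l\equiv-\hat r_l-\sum_{i=1}^{l-1}E_i\hat p_l .$$

Let $S$ be the span of $\{\hat p_i:i\ge1\}$, and let $P$ be the orthogonal projector onto $S$. The array

$$\hat p_i^Tb_l=\lim\,p_{j+i}^TB_{j+1}p_{j+l}/\chi_j^2$$

is symmetric and positive semidefinite. Every linear relation among the $\hat p_i$ holds among its rows, and by symmetry among its columns. The array therefore defines a symmetric positive semidefinite operator $\hat B_1$ on $S$, and $\hat B_1\hat p_l=Pb_l$ for all $l$.

On $S$, put $\hat B_l=\hat B_1+\sum_{i=1}^{l-1}PE_iP$. Then

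$$\hat B_l\hat p_l=-P\hat r_l,\qquad \hat B_{l+1}=\mathrm{BFGS}(\hat B_l,\hat p_l,PG\hat p_l).$$

*The contradiction.* We have verified the hypotheses of Theorem 3.3 on $S$, for the matrix $PGP$ and the gradients $P\hat r_i$. Hence $\hat a_i\to1$. By Lemma 2.2, $\bar\alpha\le\hat\alpha_i\le1$ for all large $i$, and so (3.5) gives

$$\limsup_{i\to\infty}\hat\delta_{i+1}/\hat\delta_i\le(1-\bar\alpha)^2.$$

On the other hand, (4.4) and $\hat a_i\to1$ give $\liminf\hat\delta_i^{1/i}\ge\theta_0^2>(1-\bar\alpha)^2$. □

We can now prove the main global result. The way the indices are divided in the proof is in the spirit of the lemma of Pliss (1972).

**Theorem 4.2** *Let Assumptions 2.1 hold, let $\bar\alpha$ be as in Lemma 2.2, and let $\theta\in(1-\bar\alpha,1)$. There is a constant $C_\theta$, depending only on $\theta$ and the data, such that if (1.3) holds at iterations $1,\dots,k$, then*

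$$\chi_{k+1}+\|x_{k+1}-x_k\|\le C_\theta\,\theta^k. \tag{4.5}$$

*For the corrected version, and whenever $t=0$, every $\theta\in(0,1)$ is allowed.*

**Proof:** Choose $\theta_0\in(1-\bar\alpha,\theta)$, and then $\epsilon$ such that $\theta_0e^{\epsilon C_2}<\theta$, with $C_2$ from (2.13). Let $\nu$ be given by Lemma 4.1. Call an index $j\le k-1$ *exceptional* if $\zeta_j+\dots+\zeta_l\le0$ for all $l$ with $j\le l\le k-1$.

An exceptional index has $\zeta_j\le0$, so $\kappa_j$ and $a_j$ are bounded by (4.2). By (2.4) and (2.9) it then satisfies $\alpha_j\Delta_j\ge\chi_j^2/C$. By Lemma 4.1 it must also satisfy one of

$$j+\nu>k,\qquad \mu_j\ne\mu_{j+\nu},\qquad \chi_j>1/\nu.$$

The first two cases account for at most $C$ indices, and by (2.3) so does the third. Thus there are at most $C$ exceptional indices.

Proceeding from the left, divide $\{1,\dots,k-1\}$ into single exceptional indices and intervals over which the sum of the $\zeta_j$ is positive. By (4.2), $\sum_{j<k}\zeta_j\ge-C$. Substituting (4.1) and using Lemma 2.3, we obtain

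$$\frac{\chi_k}{\det B_k}\le C\,(\theta_0e^{\epsilon C_2})^k.$$

By (2.11), the left side of (4.5) is at most

$$C_1\max\{\det B_k,\det B_{k+1}\}\,\frac{\chi_k}{\det B_k}.$$

The maximum is at most $Ck^n$ by (2.13), and the result follows. □

Consequently, within $O(\log(1/\varepsilon))$ iterations the algorithm either attains $\chi_k\le\varepsilon$ or takes a step of curvature less than $m$. For the corrected version, and for $t=0$, the number is $o(\log(1/\varepsilon))$.

**Corollary 4.3** *Let Algorithm 2.1 generate an infinite sequence satisfying Assumptions 2.1, and let (1.3) hold for all large $k$. Then $\{x_k\}$ converges R-linearly to a Karush-Kuhn-Tucker point $x_*$ of (1.1). For the corrected version, and whenever $t=0$, we have $\|x_k-x_*\|^{1/k}\to0$.*

**Proof:** Discard finitely many iterations and sum (4.5). At the limit, $A(x_*)$ has full rank by Assumption 2.1(2). Hence $\lambda_k$ converges to some $\lambda_*$, and $\chi_k\to0$ gives $c(x_*)=0$ and $\nabla_xL(x_*,\lambda_*)=0$. □

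## 5. Superlinear Convergence

We now pass from R-rates to Q-rates, still without a second order condition at $x_*$.

**Assumptions 5.1** The hypotheses of Corollary 4.3 hold, and either the corrected version is used or $t=0$. The second derivatives of $f$ and $c$ are Lipschitz continuous near the limit $x_*$.

We discard finitely many iterations so that (1.3) always holds, and write $e_k=x_k-x_*$. Constants may now depend on the run, and estimates are for large $k$.

The symbol $\mathcal N_k$ denotes any nonnegative sequence that is $O(\theta^k)$ for every $\theta>0$. The sequences $C^k\mathcal N_k$, $\mathcal N_k^{1/2}$ and $\sum_{j\ge k}\mathcal N_j$ have the same property. By Section 4, $\chi_k$, $\|e_k\|$ and $\|d_k\|$ are of this size. Errors of this size are too small to be affected by the possible exponential ill-conditioning of $B_k$.

By Assumption 2.1(3) and (2.7), $Z_k$ has a limit $Z_*$, and $\|Z_k-Z_*\|+\|\lambda_k-\lambda_*\|\le\mathcal N_k$. Let

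$$G=Z_*^T\nabla^2_{xx}L(x_*,\lambda_*)Z_*.$$

From (2.5), (2.6), (2.10), (2.11) and $a_k\le C^k$ we obtain

$$\|y_k-Gs_k\|\le\mathcal N_k\|s_k\|,\qquad \|c_{k+1}\|\le\mathcal N_k\chi_k, \tag{5.1}$$

$$\|r_{k+1}-r_k-Gs_k\|\le\mathcal N_k\chi_k+C\|c_k\|. \tag{5.2}$$

In particular $s_k^TGs_k\ge\frac12y_k^Ts_k\ge\frac12m\|s_k\|^2$. We use the functions of §3.1 for this $G$, and write $\Pi_k=\Pi(B_k)$ and $U_k=U(r_k,B_k)$.

### 5.1 Components of Nonpositive Curvature

We first check that these functions are insensitive to errors of size $\mathcal N_k$.

**Lemma 5.1** *Let Assumptions 5.1 hold, and let $B_k'$ be symmetric matrices with $\|B_k'-B_k\|\le\mathcal N_k$. Then $B_k'$ is positive definite for large $k$, and for all $r$,*

$$|\Psi(B_k')-\Psi(B_k)|+\|\Pi(B_k')-\Pi(B_k)\|\le\mathcal N_k,$$

$$|U(r,B_k')-U(r,B_k)|\le\mathcal N_k\|r\|^2,\qquad U(r,B_k)\le C^k\|r\|^2.$$

**Proof:** By (2.13), the eigenvalues of both matrices lie in $[C^{-k},C^k]$. If $B$ is either of them, the eigenvalues of $M=B^{-1/2}GB^{-1/2}$ therefore lie in a set of the form

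$$\Sigma_k=\{0\}\cup\{\xi:\ C^{-k}\le|\xi|\le C^k\}.$$

We can write

$$\Psi(B)=\operatorname{tr}\varphi_1(M),\qquad \Pi(B)=B^{-1/2}\varphi_2(M)B^{1/2},\qquad U(r,B)=r^TB^{-1/2}\varphi_3(M)B^{-1/2}r,$$

with scalar functions $\varphi_i$ whose bounds and Lipschitz constants on $\Sigma_k$ are at most $C^k$.

If $\varphi$ has Lipschitz constant $K$ on the union of the spectra of two symmetric matrices $M$ and $M'$, then in the Frobenius norm

$$\|\varphi(M)-\varphi(M')\|_F\le K\|M-M'\|_F.$$

This is seen by comparing the entries of the two differences between an eigenbasis of $M$ and one of $M'$. Applying this inequality first to $B^{\pm1/2}$, and then to the $\varphi_i$, proves the lemma. □

The quantity $U_k$ tends to zero, but by Lemma 3.1(d) it can decrease only through the errors in (5.1) and (5.2). Its present size is therefore bounded by the future errors.

**Lemma 5.2** *Under Assumptions 5.1, the sequence $\{\Psi(B_k)\}$ converges, $\{a_k\}$ is bounded, and*

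$$\|(I-\Pi_k)p_k\|\le C^k\|c_k\|+\mathcal N_k\chi_k. \tag{5.3}$$

**Proof:** Let $(r',B')$ result from the quadratic step from $(r_k,B_k)$ with steplength $\alpha_k$. If $r_k=0$, let $(r',B')=(0,B_k)$. By (5.1) and (1.3), $\|B'-B_{k+1}\|\le\mathcal N_k$. Lemmas 3.1(b) and 5.1 give

$$0\le\Psi(B_{k+1})\le\Psi(B_k)+\mathcal N_k,$$

so $\Psi(B_k)$ converges. The eigenvalues of $B_k^{-1}G$ are thus bounded above. Hence $a_k\le2s_k^TGs_k/s_k^TB_ks_k\le C$ when $s_k\ne0$. Lemma 2.1 now gives

$$\|d_k\|+\chi_{k+1}\le C\chi_k,\qquad \|c_{k+1}\|\le C\chi_k^2. \tag{5.4}$$

The function $U(r,B)^{1/2}$ is a seminorm in $r$. By Lemma 3.1(d), Lemma 5.1 and (5.2),

$$U_k^{1/2}\le U(r',B')^{1/2}\le U_{k+1}^{1/2}+\mathcal N_k\chi_k+C^k\|c_k\|.$$

If $P_0$ is the orthogonal projector onto the null space of $G$, then (5.2) shows that $\|P_0r_k\|$ satisfies the same recurrence. Both $U_k$ and $P_0r_k$ tend to zero. Sum the recurrences from $k$ to infinity, and use (5.1) and the bound $\chi_j\le C^{j-k}\chi_k$ for $j\ge k$. This gives

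$$U_k^{1/2}+\|P_0r_k\|\le C^k\|c_k\|+\sum_{j\ge k}\mathcal N_j\chi_j\le C^k\|c_k\|+\mathcal N_k\chi_k.$$

Finally, since $|\xi_i|$ and $\|u_i\|$ are at most $C^k$,

$$\|(I-\Pi_k)p_k\|^2\le\|B_k^{-1}\|\sum_{\xi_i\le0}\pi_i\le C^k\big(U_k+\|P_0r_k\|^2\big).$$

This proves (5.3). □

### 5.2 Two-Step Superlinear Convergence

As in Powell (1978) and Nocedal and Overton (1985), we distinguish iterations according to the size of the constraint violation. We call $k$ *tangential* if

$$\|c_k\|\le\chi_{k-1}^{1/2}\chi_k.$$

By (5.4),

$$\chi_k\le C\chi_{k-1}^{3/2}\qquad\text{if $k$ is not tangential.} \tag{5.5}$$

**Lemma 5.3** *Under Assumptions 5.1, $\alpha_k=1$ for all large $k$. As $k\to\infty$ through tangential indices, $\delta_{k+1}/\delta_k\to0$ and $\|\Pi_{k+1}-\Pi_k\|\le\mathcal N_k$.*

**Proof:** Let $k$ be large and tangential. Then $\chi_k\le2\|r_k\|\le Ck\|p_k\|$ and $\|c_k\|\le\mathcal N_k\chi_k$. By (5.3), the vector $\tilde p=\Pi_kp_k$ satisfies $\|\tilde p-p_k\|\le\mathcal N_k\|p_k\|$.

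Take the quadratic step of length one from $(-B_k\tilde p,\,B_k)$, and mark its quantities with a tilde. The denominators in its update formula are at least $C^{-k}\|p_k\|^2$. With (5.1) this gives

$$\|\tilde B_+-B_{k+1}\|+|\tilde a-a_k|\le\mathcal N_k.$$

Lemma 3.1(c) applies to this step. Together with Lemma 5.1 it yields $\|\Pi_{k+1}-\Pi_k\|\le\mathcal N_k$ and

$$\omega(\tilde a)+\tilde V/\tilde a\le\Psi(B_k)-\Psi(B_{k+1})+\mathcal N_k\to0.$$

Hence $\tilde a\to1$, $\tilde V\to0$ and $a_k\to1$. By Lemma 2.2, $\alpha_k=1$.

It now follows from (5.2) that $\|r_{k+1}-\tilde r_+\|\le\mathcal N_k\|p_k\|$. Therefore

$$|\delta_k-\tilde\delta|+|\delta_{k+1}-\tilde\delta_+|\le\mathcal N_k\|p_k\|^2\le\mathcal N_k\delta_k.$$

Lemma 3.1(a) gives $\tilde\delta_+/\tilde\delta\to0$, and so $\delta_{k+1}/\delta_k\to0$.

It remains to consider the steplength at the other indices, which occur only if $t>0$. If $\alpha_k<1$, then (2.10) and (5.4) give $\|c_k\|\le C\chi_k^2\le C\chi_{k-1}\chi_k$. A large index with $\alpha_k<1$ would thus be tangential, and we have just excluded this. □

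**Theorem 5.4** *Under Assumptions 5.1, $\alpha_k=1$ for all large $k$, and*

$$\lim_{k\to\infty}\frac{\|x_{k+2}-x_*\|}{\|x_k-x_*\|}=0.$$

**Proof:** Let $\sigma_k=\delta_k^{1/2}+\|c_k\|$. From (2.5), (2.8), (2.13), (5.4), the boundedness of $a_k$ and $\alpha_k=1$, we have

$$\|x_{k+1}-x_k\|\le C\|d_k\|\le C\sigma_k,\qquad \sigma_k\le C\chi_k,\qquad \chi_k\le C\sqrt k\,\sigma_k.$$

Also $\chi_k\le C\|e_k\|$, because $r_k=Z_k^T\nabla_xL(x_k,\lambda_*)$.

If $k+1$ is tangential, Lemma 5.3 and (2.10) give $\sigma_{k+2}=o(\sigma_{k+1})$. If it is not, then (5.4) and (5.5) give

$$\sigma_{k+2}\le C\chi_{k+1}\le C\chi_k^{3/2}=o(\sigma_k).$$

Thus $\sigma_{k+2}=o(\sigma_k+\sigma_{k+1})$ along the whole sequence.

Let $T_k=\sum_{j\ge k+2}\sigma_j$, which is finite. For any $\epsilon>0$ and all large $k$, summation gives $T_k\le\epsilon(\sigma_k+2\sigma_{k+1}+2T_k)$. Hence

$$\|e_{k+2}\|\le CT_k=o(\sigma_k+\sigma_{k+1})=o(\chi_k)=o(\|e_k\|).$$

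□

A two-step rate is the natural one for reduced Hessian methods, even at a strong minimizer; see Byrd (1985) and Yuan (1985).

### 5.3 Linearly Constrained and Unconstrained Problems

If $c$ is affine, the correction is zero and the two backtracking versions coincide. In this case, and for $t=0$, the iteration behaves asymptotically as if the problem were strongly convex.

**Theorem 5.5** *Let Assumptions 5.1 hold, and suppose that $c$ is affine or $t=0$. Then $\{x_k\}$ converges one-step Q-superlinearly, and $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded. Moreover there is a subspace $S$, on which $G$ is positive definite, such that*

$$\operatorname{dist}(s_k,S)\le\mathcal N_k\|s_k\|.$$

**Proof:** Unit steps are eventually taken, so $c_k=0$ for large $k$, and all large indices are tangential. Thus $\sigma_{k+1}=o(\sigma_k)$, and

$$\|e_{k+1}\|\le C\sum_{j>k}\sigma_j=o(\sigma_k)=o(\|e_k\|).$$

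By Lemma 5.3, $\Pi_k$ converges to a projector $\Pi_*$, and $\|\Pi_k-\Pi_*\|\le\mathcal N_k$. Let $S$ be the range of $\Pi_*$. By (5.3), $\|(I-\Pi_*)s_k\|\le\mathcal N_k\|s_k\|$.

The positive eigenvalues of $B_k^{-1}G$, and all eigenvalues of $B_k$, are at least $C^{-k}$. So for a unit vector $u\in S$ and large $k$,

$$u^TGu\ge(\Pi_ku)^TG(\Pi_ku)-\mathcal N_k\ge C^{-k}-\mathcal N_k>0.$$

Hence $G$ is positive definite on $S$. It follows that $\hat G=G+\beta(I-\Pi_*)^T(I-\Pi_*)$ is positive definite for large $\beta$. By (5.1),

$$\sum_k\frac{\|y_k-\hat Gs_k\|}{\|s_k\|}<\infty, \tag{5.6}$$

where the sum is over all large $k$.

Theorem 3.2 of Byrd and Nocedal (1989) states that BFGS matrices started from a positive definite matrix, with $y_k^Ts_k>0$, are bounded together with their inverses whenever (5.6) holds for some symmetric positive definite $\hat G$. This completes the proof. □

We record the consequence for the classical method.

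**Corollary 5.6** *Let $t=0$. Suppose that $f$ has a locally Lipschitz Hessian and that $\{x:f(x)\le f(x_1)\}$ is bounded. Consider an infinite run of Algorithm 2.1 in which $y_k^Ts_k>0$ for all large $k$, as is automatic in the Wolfe version. Then the following are equivalent.*

*(i) $\liminf_{k\to\infty}y_k^Ts_k/s_k^Ts_k>0$.*

*(ii) $\{B_k^{-1}\}$ is bounded.*

*(iii) $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded.*

*Each of them implies that $\{x_k\}$ converges Q-superlinearly to a stationary point of $f$.*

**Proof:** Assumptions 2.1 hold because the iterates are bounded. By Theorem 5.5, (i) implies (iii) and the convergence statement. Clearly (iii) implies (ii). Finally (ii) implies (i), since $y_k^Ts_k=s_k^TB_{k+1}s_k$. □

## 6. Summary and Conclusions.

Under Assumptions 2.1, a positive lower bound on the curvature along the steps gives much more than (1.4). It forces convergence of the whole sequence at a linear rate. With the second order correction and Lipschitz second derivatives, it gives the two-step Q-superlinear rate that earlier analyses derive from second order sufficiency. The reason is the monotonicity in Lemma 3.1(d), together with its counterpart (3.7) for zero curvature. A component of the gradient along a direction of nonpositive curvature cannot be removed by steps of uniformly positive curvature, so it must either be negligible or eventually show up in a step.

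The results have several limits.

- Condition (1.3) is a hypothesis on the run. It can be checked at every iteration, but the algorithm does not enforce it, and the counterexamples cited in §1 show that it cannot simply be dropped.
- The limit need not be a minimizer. A run confined to a subspace on which $f$ is strongly convex can converge to a saddle point.
- The constant in Theorem 4.2 is uniform, but it comes from a compactness argument and is not explicit.
- Boundedness of the matrices has been proved only when the constraints are affine or absent.

It would be useful to have an explicit constant in Theorem 4.2, and to know whether the analysis extends to Fletcher's merit function and to full Hessian methods.
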